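# Block shrinkage under unconditional losses: the minimax risk and the value of a known noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $n$ wavelet coefficients lying in an arbitrary closed solid orthosymmetric set, with the error measured in an arbitrary unconditional norm. If the noise is only known to be symmetric and stochastically dominated by Gaussian white noise, the minimax risk lies between $1/2$ and $5$ times an explicit Gaussian moment. A data-driven block rule attains the upper bound. We then find the largest factor, over all such sets, by which the risk can fall when the noise is exactly Gaussian and white. This factor is bounded for $\ell_q$ loss with $1\le q\le2$. It has order $(\log^*n)^{1/q}$ for $\ell_q$ loss with $2<q<\infty$, and $\log\log n/\log\log\log n$ for the worst permutation invariant norm. It has order $(\log n)^{1/(q+2)}$ for $L_q$ loss on the function, $1<q<\infty$, $q\ne2$, and $(\log n)^{1/3}$ for the worst unconditional norm. All these orders already occur for independent Gaussian coefficients whose unknown variances lie in an arbitrarily short fixed interval. The extremal sets are non-convex classes of trees, on which the gain is achieved by empirical Bayes estimates of block variances.

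*Key words:* Block shrinkage, Minimax risk, Modulus of continuity, Unconditional basis, Least favourable noise

## 1. Introduction

Suppose that a function $f$ is observed through the regression model

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n,\tag{1}$$

with independent standard normal errors $z_i$. A wavelet transform turns (1) into a normal means problem. Since wavelets are unconditional bases of many function spaces, both the constraint on $f$ and the loss can usually be expressed through the absolute values of the coefficients.

A general theory for such problems was developed by Donoho et al. (1990), Donoho (1993) and Donoho et al. (1995). It compares estimation with recovery under deterministic noise confined to a cube, and it locates the minimax risk within a factor $\sqrt{\log n}$. The logarithm has been removed for particular pairs of class and loss, such as $\ell_p$ balls under $\ell_q$ loss (Donoho and Johnstone, 1994). For Euclidean loss, the risk over a general class is described by metric entropy (Yang and Barron, 1999; Neykov, 2023). Neykov (2026) gives a fast near-optimal estimator for symmetric norm balls under that loss.

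Block methods remove the logarithm over Besov balls by pooling coefficients; see Hall et al. (1999), Cai (1999) and Cai and Zhou (2009). A Bayesian version was given by Abramovich et al. (2002). Wang and Walker (2010) put a normal prior on each block and fit its variance by marginal likelihood. The fitted variance is the average energy of the block minus the noise variance, truncated at zero. This gives a threshold at the noise level itself, whereas the threshold of Cai (1999) is about $4.5$ times as large. A threshold without such a margin can detect a very small excess of energy in a long block, but only if the noise level is known precisely.

This raises two questions. What is the minimax risk, for a general class and a general loss, when only an upper bound on the noise is available? How much can be gained by knowing the noise exactly? For Euclidean loss nothing is gained beyond a constant, since Gaussian and sub-Gaussian noise give the same rate on star-shaped sets (Prasadan and Neykov, 2024). Differences are known for the estimation of functionals (Comminges et al., 2021). In community detection, apparently helpful changes to the data can make the problem harder (Moitra et al., 2016).

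We answer both questions for closed solid classes and unconditional losses. The first answer is a formula, accurate within absolute constants, in which the cube of Donoho et al. (1995) is replaced by the random box spanned by a white noise vector. The second is the exact worst-case order of the gain for six families of losses. It shows that white noise need not be least favourable: allowing the variances of the coefficients to be up to one per cent *smaller* can increase the minimax risk by an unbounded factor. This happens for every $L_q$ loss with $1<q<\infty$ other than $L_2$.

Section 2 describes the model and the block rule. The main results are stated in Section 3, and the extremal examples are constructed in Section 4. Section 5 concludes. All proofs are in the Appendix.

## 2. The model

### *2.1. Solid classes and unconditional losses*

After an orthogonal wavelet transform and division by the noise level, we observe

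$$x=\theta+\xi\in\mathbb R^n,\qquad\theta\in\Theta.\tag{2}$$

Under (1), $\xi$ is a standard normal vector, which we denote by $z$. Absolute values, minima and inequalities of vectors are taken coordinatewise. We write $1_B$ for the indicator of a set $B$, and $y_B$ for the vector equal to $y$ on $B$ and zero elsewhere. The decreasing rearrangement of $|y|$ is $y^*$.

Throughout, $\Theta\neq\{0\}$ is nonempty, closed and *solid*: if $\theta\in\Theta$ and $|u|\le|\theta|$, then $u\in\Theta$. Convexity is not assumed. The loss is an *unconditional* norm, meaning that $|u|\le|y|$ implies $\|u\|\le\|y\|$. It is called *symmetric* if it is also permutation invariant.

Examples are the weighted $\ell_q$ norms $(\sum_iw_i|y_i|^q)^{1/q}$ with $w_i>0$, and the Besov sequence norms. For $n=2^J$ and $1<q<\infty$, by *$L_q$ loss* we mean

$$\|y\|=\Big\|\Big(\sum_{j<J}\sum_k2^jy_{jk}^2\,1_{I_{jk}}\Big)^{1/2}\Big\|_{L_q[0,1]},\qquad I_{jk}=[k2^{-j},(k+1)2^{-j}),\tag{3}$$

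where the scaling coefficient is counted as a second coefficient at level $0$. For regular compactly supported wavelets, (3) is equivalent to the $L_q$ norm of the wavelet series, uniformly in $n$ (Meyer, 1992).

### *2.2. Three noise models*

Fix an exponent $1\le q<\infty$. For a family $\mathcal P$ of laws of $\xi$, the minimax risk is

$$\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ P\in\mathcal P}\big(E\|\hat\theta-\theta\|^q\big)^{1/q}.$$

We consider three families.

- $R_0$ is the risk for white noise, $\xi=z$.
- $R_\eta$, for $0<\eta<1$, is the risk for independent $\xi_i\sim N(0,s_i)$ with unknown $s_i\in[1-\eta,1]$.
- $R_*$ is the risk for *dominated noise*. Here the law of $\xi$ is invariant under sign changes of the coordinates, and $E\varphi(|\xi|)\le E\varphi(|z|)$ for every coordinatewise nondecreasing Borel function $\varphi\ge0$. The coordinates may be dependent.

These assumptions concern the coefficients in (2). Clearly $R_0\le R_\eta\le R_*$.

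### *2.3. The data-driven block rule*

Define

$$\Omega(y)=\sup_{\theta\in\Theta}\big\||\theta|\wedge|y|\big\|,\qquad W=\{E\,\Omega(z)^q\}^{1/q}.\tag{4}$$

Thus $\Omega(y)$ is the size of the largest signal that fits beneath $|y|$. The classical modulus of continuity is $D=\Omega(1,\dots,1)$, and the classical argument places $R_0$ between constant multiples of $D$ and $D\sqrt{\log n}$. Expected maxima of the type (4) also arise in counting (Barvinok and Samorodnitsky, 2007) and for selector processes (Park and Pham, 2024).

We keep one block of coefficients, whose size and shape are chosen from the data:

$$\hat B\in\arg\min\{\Omega(x_{B^c}):x_B\in2\Theta\},\qquad\hat\theta=x_{\hat B}.\tag{5}$$

Ties are broken in a fixed order. Among the blocks that could plausibly be signal, the rule chooses the one that leaves the least room for signal in the discarded coefficients. It uses no information about the noise.

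## 3. Theoretical properties

**Theorem 1.** *For every closed solid $\Theta$, every unconditional norm and every $1\le q<\infty$,*

$$\tfrac12W\le R_*\le5W.$$

*Moreover, the rule (5) satisfies $\|\hat\theta-\theta\|\le5\,\Omega(\xi)$ for every $\theta\in\Theta$ and every $\xi\in\mathbb R^n$.*

The main result compares $R_*$ and $R_\eta$ with $R_0$. Let $\log^*n$ be the number of logarithms needed to bring $n$ down to at most $1$.

**Table 1: The largest gain from knowing the noise.**

| | Loss | Exponent in the risk | $\Gamma_n$ |
|---|---|---|---|
| (i) | $\ell_q$, $1\le q\le2$ | $q$ | $1$ |
| (ii) | $\ell_q$, $2<q<\infty$ | $q$ | $(\log^*n)^{1/q}$ |
| (iii) | symmetric norms | $1$ | $\log\log n/\log\log\log n$ |
| (iv) | weighted $\ell_q$ norms, $1\le q<\infty$ | $q$ | $(\log n)^{1/(q+2)}$ |
| (v) | $L_q$, $1<q<\infty$, $q\ne2$, $n=2^J$ | $q$ | $(\log n)^{1/(q+2)}$ |
| (vi) | unconditional norms | $1$ | $(\log n)^{1/3}$ |

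**Theorem 2.** *Fix a row of Table 1, its exponent $q$, and $\eta\in(0,1)$. There are constants $C$ and $n_0$ depending only on $q$, and $c>0$ depending only on $q$ and $\eta$, such that the following hold for $n\ge n_0$.*

*(a) For every closed solid $\Theta\subset\mathbb R^n$ and every loss in that row,*

$$R_\eta\le R_*\le C\,\Gamma_nR_0.$$

*(b) For some closed solid $\Theta\subset\mathbb R^n$ and some loss in that row,*

$$R_*\ge R_\eta\ge c\,\Gamma_nR_0>0.$$

The two theorems have consequences for the usual white noise and sub-Gaussian models.

**Corollary.** *In the setting of Theorem 2,*

$$W/(2C\Gamma_n)\le R_0\le5W,$$

*and $\Gamma_n$ cannot be replaced by a sequence of smaller order. Theorem 2 also holds with $R_*$ replaced by the minimax risk over independent centred errors satisfying $P(|\xi_i|>t)\le2e^{-t^2/2}$ for all $t>0$.*

In particular, under white noise and $\ell_q$ loss, the minimax risk of every closed solid class is given by (4) within a factor of order at most $(\log^*n)^{1/q}$.

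Part (a) rests on one fact. A signal selected beneath an independent copy of the noise can be located only on a small fraction of its support. The rows of Table 1 differ in how much of the loss that fraction can carry. Part (b) uses classes in which many unimportant coefficients betray the positions of a few important ones.

## 4. Extremal examples

Let $m\ge2$ and $t_1,\dots,t_m\ge2$. Put $\kappa_g=\lceil e^{t_g^2}\rceil$ and $K_g=\kappa_g\cdots\kappa_m$, with $K_{m+1}=1$. Take integers $b_1=1,b_2,\dots,b_m$, put $k_g=b_1\cdots b_g$, and assume

$$\sum_g\kappa_g^{-1}\le1,\qquad b_{g+1}\ge100\,\kappa_{g+1}^3\log K_g\quad(1\le g<m).\tag{6}$$

Form a rooted tree with generations $0,\dots,m$, in which every node of generation $g-1$ has $b_g\kappa_g$ children. The nodes other than the root are coordinates in (2). Their number $N$ is at most $2k_mK_1$. Any remaining coordinates of $\theta$ are zero and are estimated by zero.

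A *skeleton* $S$ is obtained by choosing $b_1$ children of the root, then $b_2$ children of each chosen node, and so on. Its part $S_g$ in generation $g$ has $k_g$ elements. The class is

$$\Theta=\{\theta:|\theta|\le t_S\text{ for some skeleton }S\},\qquad t_S=\sum_gt_g1_{S_g}.\tag{7}$$

For a node $i$ in generation $g\geq1$ and for $h>g$, let $B=B(i,h)$ be the block of its descendants in generation $h$. Its length is $L=(k_h/k_g)\kappa_{g+1}\cdots\kappa_h$. As in Wang and Walker (2010), the marginal likelihood estimate of the prior variance of the block is

$$\hat\tau_B^2=\max\{0,\ \|x_B\|_2^2/L-1\}.$$

Call $B$ *significant* if $L\hat\tau_B^2>k_h/(k_g\kappa_h)$.

The root is retained. Any other node is retained if its parent is retained and at least one of its own blocks is significant. For a retained node $i$ in generation $g$, let $\tilde\theta_i$ be the projection of $x_i$ on $[-t_g,t_g]$. For all other nodes let $\tilde\theta_i=0$.

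**Proposition 1.** *Assume (6).*

*(a) Let $\xi=z$ and $|\theta|\le t_S$. There is a random set $H$ of nodes, with part $H_g$ in generation $g$, such that*

$$|\tilde\theta-\theta|\le(1+|z|)_{S\setminus H}+\sum_gt_g1_{H_g},\qquad E\sum_g|H_g|/k_g\le5.$$

*(b) Suppose that the norm of vectors supported on the tree is invariant under permutations within generations. Then the class (7) has $R_\eta\ge c_\eta\|t_S\|$, where $c_\eta>0$ depends only on $\eta$.*

Under white noise, the block estimator therefore loses the equivalent of a bounded number of generations. Under slightly uncertain variances, every estimator loses a fixed proportion of all $m$ of them.

## 5. Conclusion

For closed solid classes and unconditional losses, the moment $W$ is the minimax risk under dominated noise, up to absolute constants. Exact knowledge of the noise can improve on it, and Table 1 gives the largest possible order of the improvement. In the unbounded cases that order is achieved by empirical Bayes block variances with thresholds just above the noise level.

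The results have some limits. Both estimators use knowledge of the class, and (5) involves a combinatorial search. The classes (7) are not convex, and no gap is claimed for Besov balls. Outside row (i), we determine the worst-case order of $W/R_0$, not the order of $R_0$ for each class. We do not know whether $R_\eta$ is of order $W$ for every class and loss.

## A. Appendix

Constants $C,c$ may change from line to line and may depend on $q$. The vector $\zeta$ is an independent copy of $z$.

The function $\Omega$ is continuous, subadditive and nondecreasing in $|y|$, and $\Omega(ay)\le a\Omega(y)$ for $a\ge1$. By solidity,

$$\Omega(y)=\sup\{\|v\|:v\in\Theta\cap\mathbb Q^n,\ 0\le v\le|y|\}.\tag{8}$$

### *A.1. Proof of Theorem 1*

Let $T=\{i:|\theta_i|>|\xi_i|\}$. Then $x_T\in2\Theta$ and $|x_{T^c}|\le2|\xi|$, so $\Omega(x_{\hat B^c})\le2\Omega(\xi)$. The error of (5) in coordinate $i$ is

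$$|\xi_i|\le|\theta_i|\wedge|\xi_i|+|x_i|\wedge|\xi_i|\quad(i\in\hat B),\qquad|\theta_i|\le|\theta_i|\wedge|\xi_i|+|\theta_i|\wedge|x_i|\quad(i\notin\hat B).$$

Since $x_{\hat B}\in2\Theta$,

$$\|\hat\theta-\theta\|\le\Omega(\xi)+\big\||x_{\hat B}|\wedge|\xi|\big\|+\Omega(x_{\hat B^c})\le5\Omega(\xi).$$

Domination gives $R_*\le5W$.

For the lower bound we use the following observation. Suppose that two priors on $\Theta\times\mathcal P$ give the same law of $x$, and that $\theta=0$ under the second. Since $\|\theta\|\le\|\hat\theta-\theta\|+\|\hat\theta\|$ for any estimator,

$$\text{the minimax risk is at least }\tfrac12(E\|\theta\|^q)^{1/q},\tag{9}$$

where the expectation is under the first prior.

List finitely many distinct nonnegative vectors of $\Theta$ in order of nonincreasing norm, ending with $0$. Let $v$ be the first one with $v\le|\zeta|$, and let $T$ now denote its support. Put

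$$\theta_i=\operatorname{sgn}(\zeta_i)v_i,\qquad\xi=\zeta_{T^c},\qquad x=\theta+\xi.$$

The law of $x$ is sign invariant and $|x|\le|\zeta|$. Hence $x$ can also be regarded as pure dominated noise.

Next fix a value $v^0$ of $v$, with support $T$, and fix $\zeta_T$ with $|\zeta_T|\ge v^0$. The event $\{v=v^0\}$ then says that no earlier vector in the list lies below $|\zeta|$. This is a decreasing event in the independent variables $|\zeta_i|$, $i\notin T$. By the inequality of Harris (1960), conditioning on a decreasing event cannot increase the expectation of a nondecreasing function. The signs outside $T$ remain independent and uniform.

Thus the conditional law of $\xi$ given $\theta$ is dominated, and (9) gives $2R_*\ge(E\|v\|^q)^{1/q}$. Enlarging the list, (8) and monotone convergence give $2R_*\ge W$. $\diamond$

### *A.2. Three lemmas on white noise*

For a prior on $\Theta$, draw $v$ from it and let $x=v+z$. Draw $v'$ from the posterior, independently of $v$ given $x$, and put $z'=x-v'$. Then $(v',z')$ has the law of $(v,z)$. The triangle inequality gives

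$$(E\|v-v'\|^q)^{1/q}\le2R_0.\tag{10}$$

Put $\bar D=\sup_{\theta\in\Theta}E\big\||\theta|\wedge|z|\big\|$, so that $\bar D\le W$.

**Lemma 1.** *$D\le2\bar D$ and $\bar D\le16R_0$.*

*Proof.* The first bound follows from Jensen's inequality and $E(a\wedge|z_1|)\ge(a\wedge1)/2$.

For the second, fix $u\in\Theta$ with $u\ge0$. Let the $v_i$ be independent standard normal variables conditioned on $[-u_i,u_i]$, with $v_i=0$ if $u_i=0$. The posterior of $v_i$ is $N(x_i/2,1/2)$ conditioned on an interval, so its variance is at most $1/2$. This variance is the derivative of the posterior mean in $x_i$. Hence $E(v_i'\mid v)$ is an odd, $\frac12$-Lipschitz function of $v_i$, and $|v-E(v'\mid v)|\ge|v|/2$. By (10) and Jensen's inequality, $E\|v\|\le4R_0$.

Let $F$ be the distribution function of $|z_1|$. Concavity of $F$ gives $F(2s)\le2F(s)$. Log-concavity of $1-F$ gives $F(2s)-F(s)\ge F(s)\{1-F(s)\}$. So, for $0<s<u_i/2$,

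$$P(|v_i|>s)\ge1-F(s)/F(2s)\ge\{1-F(s)\}/2.$$

Thus $|v_i|$ stochastically dominates $\varepsilon_i(u_i\wedge|z_i|)/2$, where the $\varepsilon_i$ are independent Bernoulli$(1/2)$ variables. Jensen's inequality gives $E\|v\|\ge\frac14E\big\|u\wedge|z|\big\|$. $\diamond$

The next lemma adapts the planting argument that Mossel et al. (2022) used for the spread lemma. Write $\delta(a)=e^{-a^2/64}$.

**Lemma 2.** *Let $\mathcal E$ be an event determined by $\zeta$, with probability $\pi>0$. On $\mathcal E$, let $u=u(\zeta)$ satisfy $0\le u\le|\zeta|$ and have all its nonzero entries at least $a>0$. Take as prior the law of $u/4$ given $\mathcal E$, and let $T$ be the support of $v$. Then*

$$E\|v'_T\|_2^2\le\delta(a)E|T|+\log(1/\pi).$$

*Proof.* Denote the prior by $\Pi$ and put $\varepsilon=\sqrt2e^{-a^2/4}$. For a fixed set $A$,

$$\int e^{4\|v'_A\|_2^2}\,\Pi(dv')\le\pi^{-1}\prod_{i\in A}E\exp\big(\tfrac14\zeta_i^21\{|\zeta_i|\ge a\}\big)\le\pi^{-1}e^{\varepsilon|A|}.\tag{11}$$

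Let $\ell_v(x)=\exp(\langle v,x\rangle-\|v\|_2^2/2)$ and $Z(x)=\int\ell_v(x)\Pi(dv)$. The triple $(v,v',x)$ has density $\ell_v\ell_{v'}/Z$ with respect to $\Pi\otimes\Pi\otimes N(0,I)$. Put

$$Y=4\|v_T'\|_2^2-\log\ell_{v'_T}(x)-\varepsilon|T|.$$

The vectors $v$ and $v'_{T^c}$ have disjoint supports, so $\ell_v\ell_{v'_{T^c}}$ integrates to one under $N(0,I)$. Hence (11) gives $E\{Z(x)e^Y\}\le1/\pi$. Also $E\log Z(x)\ge0$, since it is a Kullback–Leibler divergence. Jensen's inequality now gives $EY\le\log(1/\pi)$.

Next,

$$\log\ell_{v'_T}(x)=\sum_{i\in T}(v_i'^2/2+v_i'z_i')\le\tfrac32\|v_T'\|_2^2+\sum_iv_i'(z_i'-v_i')_+.$$

For $s\ge a/4$ we have $sE(z_1-s)_+\le se^{-s^2/2}/\sqrt{2\pi}\le e^{-s^2/4}\le\delta(a)$. Since $z'$ is independent of $v'$, the last sum has expectation at most $\delta(a)E|T|$. Therefore

$$\tfrac52E\|v_T'\|_2^2\le(\sqrt2+1)\delta(a)E|T|+\log(1/\pi),$$

which implies the claim. $\diamond$

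From now on, $u(\zeta)$ is the first vector in a fixed enumeration of $\Theta\cap\mathbb Q^n$ such that

$$0\le u(\zeta)\le|\zeta|,\qquad\|u(\zeta)\|\ge\Omega(\zeta)/2.\tag{12}$$

Call a vector $y\ge0$ *$(a,\lambda)$-robust* if its nonzero entries are at least $a$, and $\|y_{A^c}\|\ge\lambda$ whenever $|A|\le\delta(a)|\operatorname{supp}y|$. Given a set $\mathcal A$ of positive numbers, let $\Lambda(u)$ be the supremum of those $\lambda$ for which some $y\le u$ is $(a,\lambda)$-robust with $a\in\mathcal A$.

**Lemma 3.** *There is $C_0$, depending only on $q$, such that the following holds for large $n$. Suppose that $|\mathcal A|\le\log n$, that $a^2\ge C_0\log\log n$ for all $a\in\mathcal A$, and that*

$$\|u\|\le G\{\bar D+\Lambda(u)\}\quad\text{for all }u\in\Theta\text{ with }0\le u\le2\sqrt{\log n}.\tag{13}$$

*Then $W\le128\,GR_0$.*

*Proof.* By Lemma 1 we may assume that $\bar D<\lambda:=W/(8G)$.

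Since $\Omega(\zeta)\le D\max(1,\|\zeta\|_\infty)$ and $D\le2W$, we have $E\Omega(\zeta)^{2q}\le CW^{2q}(\log n)^q$. The Paley–Zygmund inequality gives $P\{\Omega(\zeta)\ge W/2\}\ge c(\log n)^{-q}$. Also $P(\|\zeta\|_\infty>2\sqrt{\log n})\le1/n$. By (12) and (13), $\Lambda(u(\zeta))>\lambda$ with probability at least $c(\log n)^{-q}$.

On this event choose an $(a,\lambda)$-robust vector $y\le u(\zeta)$ with $a\in\mathcal A$. The choice can be made measurably, since $u(\zeta)$ takes countably many values. By the pigeonhole principle there are a fixed $a$, a power of two $k$, and a subevent $\mathcal E$ of probability $\pi\ge c(\log n)^{-q-2}$ on which $y$ is $(a,\lambda)$-robust and $k\le|\operatorname{supp}y|<2k$.

Apply Lemma 2 to $y$, and let $T'$ be the support of $v'$. If $C_0$ is large,

$$E|T\cap T'|\le16a^{-2}\{2k\delta(a)+\log(1/\pi)\}\le\tfrac12\max\{k\delta(a),1\}.$$

With probability at least $1/2$, the integer $|T\cap T'|$ is less than $\max\{k\delta(a),1\}$, and hence at most $\delta(a)|T|$. In that case $\|v-v'\|\ge\|v_{T\setminus T'}\|\ge\lambda/4$. Now (10) gives $R_0\ge\lambda/16$. $\diamond$

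### *A.3. Proof of Theorem 2(a)*

By Theorem 1, it is enough to prove $W\le C\Gamma_nR_0$.

*Rows (i) and (ii).* Let $u=u(\zeta)$ and $4\le a<b\le\infty$. Let $u^{a,b}$ keep only the entries of $u$ in $[a,b)$. Suppose that either $q\le2$ or $b^{q-2}\delta(a)\le1$, and apply Lemma 2 to $u^{a,b}$ with $\pi=1$.

The nonzero entries of $v'$ lie in $[1,b)$, and $|T|\le D^q$ because $1_T\in\Theta$. In both cases, therefore, $E\|v_T'\|_q^q\le D^q$. Since $|v'_{T^c}|\le|v-v'|$, (10) and Lemma 1 give

$$E\|u^{a,b}\|_q^q=4^qE\|v'\|_q^q\le4^q\{(2R_0)^q+D^q\}\le CR_0^q.\tag{14}$$

The entries of $u$ below $a$ contribute at most $(aD)^q$ to $\|u\|_q^q$. Taking $a=4$ and $b=\infty$, and using (12), proves row (i).

For $q>2$, put $a_0=64q$ and $a_{j+1}=e^{a_j}$. Then $a_{j+1}^{q}\delta(a_j)\le1$, so (14) applies to each interval $[a_j,a_{j+1})$. For $r=\log^*n$ we have $a_r\ge n$. The entries of size at least $a_r$ contribute at most $nE(|z_1|^q1\{|z_1|\ge n\})\le C$ in expectation, and there are none unless $D\ge1$. Summing the contributions gives $W^q\le C(\log^*n)R_0^q$.

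*Row (iii).* Write $\Gamma=\Gamma_n$ and take $\mathcal A=\{\Gamma^j:j\ge1,\ \Gamma^j<2\sqrt{\log n}\}$. Then $|\mathcal A|\le C\Gamma$, and $\mathcal A$ meets the conditions of Lemma 3 for large $n$.

Fix $u$ as in (13). For $a\in\mathcal A$ put $n_a=\#\{i:u_i>a\}$ and $h_a=\lfloor\delta(a)n_a\rfloor$. Divide the entries of $u^*$ into three groups.

The entries not exceeding $\Gamma$ have norm at most $\Gamma D$.

Next take the entries with $a<u_i^*\le\Gamma a$ and $i>h_a$. By symmetry of the norm, the restriction of $u$ to $\{i:u_i>a\}$ is $(a,\lambda_a)$-robust, where $\lambda_a$ is the norm of $(u_i^*)_{h_a<i\le n_a}$. Summed over $a$, these entries have norm at most $|\mathcal A|\Lambda(u)$.

Finally take an entry with $a<u_i^*\le\Gamma a$ and $i\le h_a$. For $a\ge16$ we have $P(|z_1|>a/8)\ge\delta(a)$. The number of coordinates $l$ with $u_l>a$ and $|z_l|>a/8$ is thus binomial with mean at least $i$. It is at least $i$ with probability at least $1/2$. Hence

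$$E(u\wedge|z|)_i^*\ge a/16\ge u_i^*/(16\Gamma).$$

By Jensen's inequality, these entries together have norm at most $16\Gamma\bar D$.

So (13) holds with $G=C\Gamma$, and Lemma 3 proves row (iii).

*Rows (iv), (v) and (vi).* In these rows, every partition of a set $A$ into sets $A_l$ satisfies

$$\|1_A\|^q\le2^{q/2}\sum_l\|1_{A_l}\|^q.\tag{15}$$

This is clear in row (iv), and it follows from the triangle inequality in row (vi). In row (v) it is the observation of Temlyakov (1998) that at each point the sum $\sum_{(j,k)\in A}2^j1_{I_{jk}}$ is at most twice its largest term.

Take $\Gamma=(\log n)^{1/(q+2)}$ and $\mathcal A=\{2^j\Gamma:j\ge0,\ 2^j\Gamma<2\sqrt{\log n}\}$. This set meets the conditions of Lemma 3 for large $n$. For $u$ as in (13),

$$u\le u\wedge\Gamma+\sum_{a\in\mathcal A}a1_{\{u>a\}}.$$

Fix $a$ and put $A_0=\{u>a\}$. Given $A_l$, choose $A_{l+1}\subset A_l$ to minimise $\|1_{A_l\setminus A_{l+1}}\|$ subject to $|A_{l+1}|\le\delta(a)|A_l|$. By construction, $a1_{A_l}$ is $(a,a\|1_{A_l\setminus A_{l+1}}\|)$-robust.

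At most $1+64a^{-2}\log n\le68a^{-2}\log n$ of the sets $A_l$ are nonempty. Applying (15) to their successive differences gives

$$\|u\|\le\Gamma D+\sqrt2\,\Lambda(u)\sum_{a\in\mathcal A}(68a^{-2}\log n)^{1/q}\le C\Gamma\{\bar D+\Lambda(u)\},$$

because $(\Gamma^{-2}\log n)^{1/q}=\Gamma$. Lemma 3 completes the proof. $\diamond$

### *A.4. Proof of Proposition 1(a)*

A noncentral chi-squared variable $X$ with $L$ degrees of freedom and noncentrality $\lambda$ satisfies, for $s>0$,

$$P\{X\ge L+\lambda+2\sqrt{(L+2\lambda)s}+2s\}\le e^{-s},\qquad P\{X\le L+\lambda-2\sqrt{(L+2\lambda)s}\}\le e^{-s};$$

see Birgé (2001, Lemma 8.1). It is also stochastically increasing in $\lambda$.

For $B=B(i,h)$ with $i$ in generation $g$, put $y_B=k_h/(k_g\kappa_h)\le L$. By (6),

$$y_B^2/L\ge\prod_{l=g+1}^hb_l\kappa_l^{-3}\ge100\log K_g.$$

Taking $s=y_B^2/(20L)$, with $\lambda=0$ and $\lambda=2y_B$ respectively, we obtain

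$$\begin{aligned}P(B\text{ is significant})&\le K_g^{-5}&&\text{if }\theta_B=0,\\P(B\text{ is not significant})&\le K_g^{-5}&&\text{if }\|\theta_B\|_2^2\ge2y_B.\end{aligned}\tag{16}$$

Let $H$ consist of the unretained nodes with $|\theta_i|>1$ and the retained non-root nodes outside $S$. The coordinatewise bound is then immediate. Give each node of generation $g$ mass $1/k_g$. We bound the expected mass of $H$, using $m-g+1\le K_g$ throughout.

Let $U$ be the set of unretained nodes of $S$ whose parent is retained. No node of $U$ descends from another. The mass of a node of $S$ equals that of the nodes of $S_m$ at or below it, so $U$ has mass at most one. Every unretained node of $H$ lies in $U$ or below it.

Call $i\in S_g$ *quiet* if $\|\theta_B\|_2^2<2y_B$ for all its blocks. The nodes at or below a quiet $i$ whose coefficients exceed one in absolute value have mass at most

$$k_g^{-1}\Big(1+2\sum_{h>g}\kappa_h^{-1}\Big)\le3/k_g.$$

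The quiet nodes of $U$ therefore contribute at most $3$.

By (16), a node of $S_g$ that is not quiet belongs to $U$ with probability at most $K_g^{-5}$. Its subtree in $S$ has mass at most $K_g/k_g$. Such nodes contribute at most $\sum_gK_g^{-4}\le1$ in expectation.

Finally, every retained node of $H$ lies at or below a retained node $i\notin S$ whose parent is in $S$ or is the root. Generation $g$ contains at most $k_g\kappa_g$ candidates for $i$. The signal vanishes below each of them, so by (16) each is retained with probability at most $K_g^{-4}$. Its whole subtree has mass at most $K_gK_{g+1}/k_g$. The expected contribution is at most $\sum_gK_g^{-2}\le1$. The three contributions sum to at most $5$. $\diamond$

### *A.5. Proof of Proposition 1(b)*

For a finite signed measure $\rho$ on $[1-\eta,1]$, write $N_\rho=\int N(0,s)\rho(ds)$. The next lemma shows that a rare spike can be concealed exactly by small changes of variance. Its ingredients are classical: an infinite convolution of uniform laws (Hörmander, 1983, Section 1.3), and a power series of the kind used for the heat equation by Jones (1977).

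**Lemma 4.** *There is $c'_\eta\in(0,1]$ with the following property. For $t\ge2$, $\mu=c'_\eta t$ and $0<\varepsilon\le e^{-t^2}$, there are probability measures $\alpha,\beta,\gamma$ on $[1-\eta,1]$ such that*

$$N_\alpha=(1-\varepsilon)N_\beta+\varepsilon Q,$$

*where $Q$ is the convolution of $N_\gamma$ with the uniform law on $\{-\mu,\mu\}$.*

*Proof.* For $\mu>0$, put $d_j=\frac12\eta\mu(j+\mu^2)^{-3/2}$, $j\ge1$, so that $\sum_jd_j\le\eta$. Let $\gamma$ be the law of $1-\eta+\sum_jU_j$, where the $U_j$ are independent and uniform on $[0,d_j]$. Write $\hat\gamma$ for its Laplace transform.

The function $yEe^{-yU_j}=(1-e^{-d_jy})/d_j$ is the transform of a signed measure on $\{0,d_j\}$ with total variation $2/d_j$. Hence $y^k\hat\gamma(y)$ is the transform of a signed measure $\gamma_k$ on $[1-\eta,1]$ with total variation at most $\prod_{j\le k}(2/d_j)$. Define

$$\rho=\sum_{k\ge0}\frac{(-2\mu^2)^k}{(2k)!}\gamma_k.$$

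For $k\ge1$ put $s=k/\mu^2$. Since $(2k)!\ge(2k/e)^{2k}$, the $k$th term has total variation at most

$$\Big\{\frac{2e^2(1+s)^{3/2}}{\eta s^2}\Big\}^k\le2^{-k}e^{C_\eta\mu^2},\qquad C_\eta=\sup_{s>0}\,s\log\frac{4e^2(1+s)^{3/2}}{\eta s^2}<\infty.$$

Take $c'_\eta=\min\{1,(2C_\eta)^{-1/2}\}$. The series then converges, and $\rho$ has total variation at most $2e^{t^2/2}\le1/\varepsilon$.

The Laplace transform of $\rho$ is $\cos(\mu\sqrt{2y})\hat\gamma(y)$. Setting $y=\omega^2/2$ shows that $N_\rho$ and $Q$ have the same Fourier transform. Thus $N_\rho=Q$, and $\rho$ has total mass one.

The negative part $\rho^-$ consequently has mass at most $1/\varepsilon-1$. Choose a probability measure $\beta$ with $(1-\varepsilon)\beta\ge\varepsilon\rho^-$, and put $\alpha=(1-\varepsilon)\beta+\varepsilon\rho$. This is a probability measure with the required property. $\diamond$

Apply Lemma 4 with $t=t_g$ and $\varepsilon=1/\kappa_g$ to obtain $\mu_g,\alpha_g,\beta_g,\gamma_g$. We generate a skeleton, the means and the variances, one generation at a time.

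Divide the children of each chosen node of generation $g-1$, beginning with the root, into $b_g$ groups of size $\kappa_g$. Go through each group in order until the first success, with independent trials of success probability $1/\kappa_g$.

- On a failure, set $\theta_i=0$ and draw $s_i$ from $\beta_g$.
- On a success, set $\theta_i=\pm\mu_g$ with a fair sign and draw $s_i$ from $\gamma_g$.

The successful node joins the skeleton. If there is none, the last node of the group joins it. Every node of generation $g$ that is not tried receives $\theta_i=0$ and a variance drawn from $\alpha_g$.

This defines a prior on $\Theta\times[1-\eta,1]^N$, without reference to the noise. Given all earlier means, variances and observations, $x_i$ has law $N_{\alpha_g}$ whether or not node $i$ is tried. Thus $x$ has the same product law as when $\theta=0$ and all variances are drawn independently from the $\alpha_g$. By (9), $R_\eta\ge\frac12E\|\theta\|$.

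Each of the $k_g$ groups in generation $g$ has a success with probability at least $1-e^{-1}>1/2$. By invariance of the norm, we may move the chosen nodes to a fixed skeleton $S$. Jensen's inequality then gives $E\|\theta\|\ge\frac12c'_\eta\|t_S\|$. $\diamond$

### *A.6. Proof of Theorem 2(b)*

Lemma 1 shows that $R_0>0$, and row (i) is trivial. For the other rows we use (7), with $m$ large.

Consider first the norm

$$\|y\|^q=\sum_g\frac1{k_gt_g^q}\sum_{i\text{ in generation }g}|y_i|^q.\tag{17}$$

Here $\|t_S\|=m^{1/q}$. Proposition 1(a) gives $R_0^q\le E(1+|z_1|)^q\sum_gt_g^{-q}+5$. Together with Proposition 1(b), this shows that

$$R_\eta\ge c\,m^{1/q}R_0\quad\text{whenever (6) holds and }\sum_gt_g^{-q}\le1,\tag{18}$$

where $c$ now depends on $q$ and $\eta$.

*Rows (iv) and (vi).* Take $t_g=m^{1/q}$ for all $g$, so that the $\kappa_g$ have a common value $\kappa$. For $g\ge2$ take $b_g=\lceil100\kappa^3m\log\kappa\rceil$. The conditions in (18) hold for large $m$, and $\log N\le Cm^{1+2/q}$. We can therefore have $N\le n$ with $m^{1/q}\ge c(\log n)^{1/(q+2)}$. This proves row (iv), and the case $q=1$ proves row (vi).

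*Row (v).* On coefficients with disjoint intervals, the $q$th power of (3) equals $\sum2^{j(q/2-1)}|y_{jk}|^q$. Use the preceding tree with $m$ reduced by a constant factor, so that

$$\log_2N\le\min\{1,|q/2-1|\}J/5.$$

Assign generation $g$ to the level

$$j_g=\lfloor3J/4\rfloor-\lfloor(\log_2k_g)/(q/2-1)\rfloor,$$

which lies in $[J/2,J)$ for large $J$. Give each node its own dyadic interval of length $2^{-\lfloor J/2\rfloor}$, and one coefficient at level $j_g$ inside it.

On these coordinates, (3) is a weighted $\ell_q$ norm with weights constant within generations. The weights are proportional to those in (17), up to a factor depending only on $q$. So (18) applies, with a different constant.

*Row (ii).* Fix an integer $A\ge\max\{q,5q/(q-2)\}$. Put $t_m=2$ and, working backwards,

$$b_{g+1}=\kappa_{g+1}^A,\qquad t_g=t_{g+1}b_{g+1}^{1/q}.$$

Then $k_gt_g^q$ is constant, so (17) is a multiple of the $\ell_q$ norm.

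Since $t_g\ge2t_{g+1}$, the sums in (6) and (18) are at most one, and $\log K_g\le2t_g^2$. Moreover $b_{g+1}^{1-2/q}\ge\kappa_{g+1}^5\ge200t_{g+1}^2\kappa_{g+1}^3$. Multiplying by $b_{g+1}^{2/q}$ gives $b_{g+1}\ge200t_g^2\kappa_{g+1}^3$, which verifies (6).

We also have $t_g\le\exp(Ct_{g+1}^2)$ and $N\le2t_1^qe^{2t_1^2}$, so $\log^*N\le2m+C$. We may therefore take $m\ge c\log^*n$ in (18).

*Row (iii).* Take $t_g=m^{m-g+1}$ and $b_{g+1}=\lceil100\kappa_{g+1}^3\log K_g\rceil$. Then (6) holds, $\log K_g\le2t_g^2$, and $2m\le b_g\le\exp(Ct_g^2)$ for $g\ge2$. Hence $\log N\le Cm^{2m}$, and we may take $m\ge c\log\log n/\log\log\log n$.

Use the symmetric norm

$$\|y\|=\sum_{g=1}^m\frac1{k_gt_g}\sum_{i\le k_g}y_i^*.$$

Since $\|t_S\|\ge m$, Proposition 1(b) gives $R_\eta\ge c_\eta m$. It remains to show that $R_0\le C$.

The expected average of the $k$ largest among $r$ absolute standard normal variables is at most $C\sqrt{\log(er/k)}$. Also

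$$\log(e|S|/k_g)\le2+\sum_{h>g}\log b_h\le C(t_g/m)^2.$$

Each of the $m$ terms of $E\|(1+|z|)_S\|$ is therefore at most $C/m$.

The $k_g$ largest entries of $\sum_ht_h1_{H_h}$ sum to at most $\sum_{h\le g}t_h|H_h|+k_gt_g/m$. Since $k_{g+1}t_{g+1}\ge2k_gt_g$, it follows that

$$\Big\|\sum_ht_h1_{H_h}\Big\|\le1+2\sum_h|H_h|/k_h.$$

Proposition 1(a) now gives $R_0\le C$. $\diamond$

### *A.7. Proof of the Corollary*

The bounds on $R_0$ follow from Theorems 1 and 2(a). Their sharpness follows from Theorem 2(b) and $R_\eta\le5W$.

The sub-Gaussian family contains the family defining $R_\eta$, so part (b) and the first inequality in part (a) carry over. For the remaining inequality, each $|\xi_i|$ is stochastically smaller than $2+2|z_i|$. By independence and the pointwise bound in Theorem 1, the rule (5) has risk at most $10(D+W)\le30W$. $\diamond$
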